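# The Exact Minimax Error of Estimating Shape Distances from Limited Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The Procrustes shape distance compares two neural representations up to rotation and reflection. Pospisil et al. (2024) bounded the error of its plug-in estimator from $M$ stimuli and $N$ neurons. For the normalized squared distance, their bound has leading order $N\sqrt{\log N/M}$. We determine the smallest worst-case error that any estimator can achieve under the same assumptions, including the leading constant. At confidence level $1-\delta$ it is

$$(2\beta+o(1))\sqrt{\frac{N}{M\log\big(N/\log(1/\delta)\big)}},$$

where $\beta=0.28016\ldots$ is Bernstein's constant. The formula holds whenever it tends to zero, provided that $\delta\le1/4$ and $\log(1/\delta)=o(N)$. This includes experiments with fewer stimuli than neurons. The upper bound comes from a moment estimator with a nonasymptotic guarantee that depends only on the width of the narrower network.

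## 1 Introduction

Shape distances turn a collection of neural representations into a metric space, on which one can cluster networks or run regressions (Williams et al., 2021). They are defined through a distribution of stimuli, of which an experiment sees only a finite sample. In neuroscience that sample can be smaller than the number of recorded neurons.

Pospisil et al. (2024) studied the resulting error. Their main theorem is a high-probability bound for the plug-in estimator, of leading order $N\sqrt{\log N/M}$. They also gave an example on which that estimator has error of order $\sqrt{N/M}$, and proposed a moment estimator to reduce the bias. The bias cannot be removed entirely, since the squared Procrustes distance has no unbiased estimator (Xiong et al., 2026). These results leave open how accurate the best estimator is.

We answer this question to first order. We construct an estimator, prove a nonasymptotic bound on its error, and show that no estimator improves on its leading constant. The answer also gives the exact price of high confidence, down to failure probabilities that are almost exponentially small in $N$. No assumption is made on the covariance spectra.

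## 2 Background and Problem Setting

Let $h_1:\mathcal Z\to\mathbb R^N$ and $h_2:\mathcal Z\to\mathbb R^{N'}$ be two networks with $N\le N'$. We observe their responses to independent inputs $z_1,\dots,z_M\sim P$, and assume

$$\mathbb E h_1(z)=0,\qquad \mathbb E h_2(z)=0,\qquad \|h_1(z)\|,\ \|h_2(z)\|\le B\sqrt N\quad\text{almost surely}.\tag{1}$$

Pospisil et al. take $N'=N$ and a strict inequality. By rescaling, strictness does not affect the minimax errors below. With $\Sigma_{ab}=\mathbb E\,h_a(z)h_b(z)^\top$, the squared Procrustes distance is

$$\rho^2=\min_{Q\text{ orthogonal}}\mathbb E\|h_1(z)-Qh_2(z)\|^2=\operatorname{Tr}\Sigma_{11}+\operatorname{Tr}\Sigma_{22}-2\|\Sigma_{12}\|_* .$$

Here $h_1$ is padded with zeros if necessary, and $\|\cdot\|_*$ is the nuclear norm. Unmarked norms are Euclidean or operator norms.

**Normalization.** Put $X=h_1(z)/(B\sqrt N)$, $Y=h_2(z)/(B\sqrt N)$ and $n=N+N'$. Encode an observation by

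$$v_\pm=\tfrac1{\sqrt2}(X,\pm Y)\in\mathbb R^n,\qquad Z=(v_+v_+^\top,\ v_-v_-^\top).$$

We call any $Z$ of this form with $\|X\|,\|Y\|\le1$ *admissible*. For a pair of matrices $A=(A_+,A_-)$, write $S=A_++A_-$ and $H=A_+-A_-$. At $A=\mathbb EZ$,

$$S=\begin{pmatrix}\mathbb EXX^\top&0\\0&\mathbb EYY^\top\end{pmatrix},\quad H=\begin{pmatrix}0&\mathbb EXY^\top\\ \mathbb EYX^\top&0\end{pmatrix},\quad d:=\frac{\rho^2}{B^2N}=\operatorname{Tr}S-\|H\|_*.\tag{2}$$

**Plug-in estimation.** The plug-in estimator $\hat d$ replaces $P$ by the empirical distribution. An elementary argument already sharpens the bound of Pospisil et al. The empirical mean of $XY^\top$ has mean squared Frobenius error at most $1/M$, and the error matrix has rank at most $N$. Hence $|\mathbb E\hat d-d|\le2\sqrt{N/M}$. Replacing one observation changes $\hat d$ by at most $4/M$, so McDiarmid's inequality gives

$$|\hat d-d|\le2\sqrt{N/M}+\sqrt{8\log(2/\delta)/M}\tag{3}$$

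with probability at least $1-\delta$. We regard (3) as the baseline to beat.

**Minimax error.** Let $R_\delta$ be the infimum of all $r$ for which some estimator $\tilde\rho^2$, possibly randomized, satisfies

$$\mathbb P\big(|\tilde\rho^2-\rho^2|/N>r\big)\le\delta\quad\text{for every model obeying (1)}.$$

This is a minimax quantile in the sense of Ma et al. (2024).

**Bernstein's constant.** A function has *bandwidth $T$* if its distributional Fourier transform is supported in $[-T,T]$. By the Paley–Wiener–Schwartz theorem, a function of polynomial growth on $\mathbb R$ has bandwidth $T$ exactly when it agrees almost everywhere with an entire function of exponential type at most $T$. Define

$$\beta=\inf\Big\{\sup_{x\in\mathbb R}\big|f(x)-|x|\big|:\ f\text{ entire of exponential type at most }1\Big\}.\tag{4}$$

Bernstein proved that $\beta$ is positive and equals the limit of $p$ times the error of best degree-$p$ polynomial approximation to $|x|$ on $[-1,1]$ (see Lubinsky, 2007). Its value is $0.280169499\ldots$ (Varga & Carpenter, 1987).

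## 3 Results

We first define the estimator and bound its bias and fluctuations. We then give the matching lower bound. Throughout, $\varepsilon\in(0,1)$ is fixed, and $C$ denotes constants that depend only on $\varepsilon$.

### 3.1 A moment estimator with a tunable bandwidth

By (2), the difficulty lies in estimating $\|H\|_*$. We approximate it by an entire function of $A$ and estimate the power series of that function term by term.

Lemma 3 in Appendix A provides a real, even Schwartz function $k_0$ of bandwidth $1$ whose convolution with $|x|$ is uniformly within $\beta+\varepsilon$ of $|x|$. For a tuning parameter $L>0$, set

$$T=2\sqrt{ML/N},\qquad \Gamma=T^4,\qquad k(s)=Tk_0(Ts).$$

If $T<1$, the estimator returns zero. From now on suppose $T\ge1$. Define

$$G(x)=\int s(1-s^2)k(s)\operatorname{sgn}(s-x)\,ds,\qquad
\mathcal D_t(A)=\begin{pmatrix}0&A_+/t&A_-/t\\ I&I&0\\ I&0&-I\end{pmatrix}.$$

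The blocks of $\mathcal D_t$ are $n\times n$ and are indexed by $0,+,-$. Since $G'(x)=2x(x^2-1)k(x)$, the function $G$ is entire. Put

$$\kappa=\int |s|(1-s^2)k(s)\,ds,\qquad c_0=\frac{N'-N}{N}\kappa,\qquad \ell(A)=n\Gamma\kappa+\operatorname{Tr}S\int|s|k(s)\,ds .$$

Our approximation to $\|H\|_*$ is the entire function

$$F(A)=\ell(A)-c_0-\int_{1/N}^{\Gamma}\Big(\operatorname{Tr}G\big(\mathcal D_t(A)\big)-2nG(1)\Big)\,dt.\tag{5}$$

We will show that $F(\mathbb EZ)$ is close to $\int k(s)\,\|H+s(S+I/N)\|_*\,ds$, up to a known constant. Thus $F$ smooths the nuclear norm most in the directions where the responses vary most. Formula (5) achieves this without inverting $S$ or estimating it beforehand, which matters when $M<N$.

For an entire function $f$ of $A$ and any number $K\ge0$ of observations, let

$$f^\sharp(Z_1,\dots,Z_K)=\prod_{m=1}^K(1+\partial_{w_m})\,f\Big(\frac1M\sum_{m=1}^Kw_mZ_m\Big)\Big|_{w=0}.\tag{6}$$

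In words, we expand the plug-in value of $f$ as a power series and delete every term that uses an observation more than once. The estimator is

$$\tilde d=\frac1M\sum_{m=1}^M\big(\|X_m\|^2+\|Y_m\|^2\big)-F^\sharp(Z_1,\dots,Z_M),\qquad \tilde\rho^2=B^2N\tilde d.\tag{7}$$

Appendix D shows how to evaluate it by Monte Carlo at polynomial cost when $L\le\log N$.

### 3.2 Nonasymptotic bounds on the performance of the estimator

The first lemma transfers the scalar approximation error to matrices with no loss in the constant, although $H$ and $S$ need not commute.

**Lemma 1 (App. B.2).** *Let $A=\mathbb EZ$ for any distribution on admissible observations. Then*

$$\big|F(A)-\|H\|_*\big|\le\frac{4(\beta+\varepsilon)}{T}+\frac{C}{T^3}.$$

The second lemma bounds the influence of one observation. It holds for every data set, and the bound does not involve the dimensions.

**Lemma 2 (App. B.4).** *For all $K\ge0$ and all admissible $Z_1,\dots,Z_K,Z$,*

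$$\big|F^\sharp(Z_1,\dots,Z_K,Z)-F^\sharp(Z_1,\dots,Z_K)\big|\le\frac CM\,e^{L/2+4\sqrt L}.$$

Together they give our upper bound.

**Theorem 1 (App. B.5).** *Under (1), for all $N\le N'$, $M\ge1$, $L>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\frac{|\tilde\rho^2-\rho^2|}{B^2N}\le2(\beta+\varepsilon)\sqrt{\frac N{ML}}+C\Big(\frac N{ML}\Big)^{3/2}+Ce^{L/2+4\sqrt L}\sqrt{\frac{\log(2/\delta)}M}.$$

Increasing $L$ lowers the bias and raises the fluctuations. The last term stays negligible until $L$ approaches

$$\Lambda=\log\frac{N}{\log(1/\delta)}.$$

### 3.3 A lower bound for all estimators

It turns out that this tradeoff cannot be improved.

**Theorem 2 (Exact minimax error, App. C).** *Along any sequence of parameters with $N'\ge N$, $\delta\le1/4$, $\Lambda\to\infty$ and $M\Lambda/N\to\infty$,*

$$R_\delta=(2\beta+o(1))\,B^2\sqrt{\frac{N}{M\Lambda}}.\tag{8}$$

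*Moreover, for fixed $p\ge1$, if $N\to\infty$ and $M\log N/N\to\infty$, then*

$$\inf_{\tilde\rho^2}\ \sup_{(1)}\ \frac{\big(\mathbb E|\tilde\rho^2-\rho^2|^p\big)^{1/p}}N=(2\beta+o(1))\,B^2\sqrt{\frac N{M\log N}}.\tag{9}$$

*The lower bounds hold even if the estimator knows both networks and sees the inputs.*

There is no upper restriction on $M$. When $\Lambda\to\infty$, the condition $M\Lambda/N\to\infty$ is necessary for $R_\delta/B^2\to0$. Indeed, suppose the error vanished while $M\Lambda/N$ stayed bounded. Extra samples cannot increase $R_\delta$, so letting $M\Lambda/N$ diverge slowly enough would contradict (8).

### 3.4 Extension to stochastic networks

Suppose each response is corrupted by noise that, given the input, has mean zero and is independent across networks and presentations. Assume the noisy responses obey the norm bound in (1). Following Pospisil et al., present each input twice.

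The noise does not change the cross-covariance, so Lemmas 1 and 2 apply to $F^\sharp$ computed from the first presentation. In (7), replace each squared norm by the inner product of the two presentations. These terms are bounded and unbiased for the noiseless traces, so the proof of Theorem 1 is unchanged. Noiseless networks are a special case, and therefore Theorem 2 also holds with the same constant.

## 4 Applications

**Planning sample sizes.** Fix $\delta\le1/4$, and let $N\to\infty$ and $\eta\to0$. By (8), the number of stimuli needed to estimate $\rho^2/N$ within $\eta B^2$ is

$$(4\beta^2+o(1))\frac{N}{\eta^2\log N},\qquad 4\beta^2\approx0.314.$$

In the example of Pospisil et al., where $M\gg N$, the plug-in error is asymptotically $\frac{16}{3\pi}B^2\sqrt{N/M}$. This is about $3.03\sqrt{\log N}$ times the minimax error.

**The cost of confidence.** Any confidence level with $\log(1/\delta)=N^{o(1)}$ is free to first order. Requiring $\delta=\exp(-N^a)$, with $0<a<1$, multiplies the necessary sample size by $1/(1-a)+o(1)$.

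**Cosine shape similarity.** If all responses are normalized to length $B\sqrt N$, the cosine shape similarity equals $1-d/2$. The hard instances in Appendix C have this form. Over this class, the minimax error for the cosine is therefore $(\beta+o(1))\sqrt{N/(M\Lambda)}$.

## 5 Discussion

Approximating a nonsmooth functional, estimating the approximation without bias, and proving optimality with dual priors is a strategy due to Lepski et al. (1999). Cai & Low (2011) found Bernstein's constant in the exact risk for the $\ell_1$ norm of a bounded Gaussian mean. For unbounded means they obtained the rate. Valiant & Valiant (2011) and Jiao et al. (2018) established the logarithmic gain, up to constants, for the $\ell_1$ distance between discrete distributions. That is essentially the diagonal case of our problem, and our hard instances are of this type. Their analysis uses Poissonized priors, as in Jiao et al. Complex-analytic methods for such mixtures appear in Polyanskiy & Wu (2019).

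For matrices, estimating moments from distinct observations follows Kong & Valiant (2017), whose method Pospisil et al. adapted to cross-covariances. The closest noncommutative result we know is that of Chen et al. (2026). They find the sample complexity of quantum trace distance up to constants, using trace polynomials in the sum and difference of two states. Their observation model and rates differ from ours. Integrating nuclear norms along a matrix pencil comes from Frenkel (2023) and Hirche & Tomamichel (2024), and the associated scalar measures are studied by Liu et al. (2025). The ingredients we add are the representation (5), the stability bound of Lemma 2 with its sharp exponent, and priors that match this exponent at every confidence level in Theorem 2.

Theorem 2 is asymptotic, and our bounds approach its constant slowly. We have run no experiments and make no claim about performance at moderate $N$. The limiting error when $M$ is a fixed multiple of $N/\log N$ remains undetermined.

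## References

- T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.
- Z. Chen, M. Gao and Q. Wang. Optimal trace distance estimation. arXiv:2611.32530, 2026.
- P. E. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. *Quantum* 7, 2023.
- C. Hirche and M. Tomamichel. Quantum Rényi and $f$-divergences from integral representations. *Comm. Math. Phys.* 405, 2024.
- J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory* 64, 2018.
- W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.* 45, 2017.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.
- P.-C. Liu, C. Hirche and H.-C. Cheng. Layer cake representations for quantum divergences. arXiv:2507.07065, 2025.
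- D. S. Lubinsky. On the Bernstein constants of polynomial approximation. *Constr. Approx.* 25, 2007.
- T. Ma, K. A. Verchand and R. J. Samworth. High-probability minimax lower bounds. arXiv:2406.13447, 2024.
- Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
- D. A. Pospisil, B. W. Larsen, S. E. Harvey and A. H. Williams. Estimating shape distances on neural representations with limited samples. *ICLR*, 2024. arXiv:2310.05742.
- G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.
- R. S. Varga and A. J. Carpenter. On a conjecture of S. Bernstein in approximation theory. *Math. USSR-Sb.* 57, 1987.
- A. H. Williams, E. Kunz, S. Kornblith and S. Linderman. Generalized shape metrics on neural representations. *NeurIPS*, 2021.
- S. Xiong, S. E. Harvey, J. A. Zavatone-Veth and A. H. Williams. Centered kernel distance: dimension-free error bounds for comparing neural representations. arXiv:2611.33447, 2026.

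## A Appendix: Background on Approximating the Absolute Value

We need rapidly decaying versions of the extremal objects in (4).

**Lemma 3.**

*(a) There is a real, even Schwartz function $k_0$ of bandwidth $1$ with*
$$\sup_x\big|(|\cdot|*k_0)(x)-|x|\big|\le\beta+\varepsilon.$$

*(b) There is a real Schwartz function $\nu$, with Fourier transform compactly supported in $\{|\omega|>1\}$, such that $\|\nu\|_1=2$ and $\int|u|\nu(u)\,du\ge2(1-\varepsilon)\beta$.*

*Proof.* (a) Choose $f$ in (4) with error at most $\beta+\varepsilon/2$. Taking its real and even part, we may assume it is real and even. Let $k_1$ and $\chi$ be real, even Schwartz functions of bandwidth $1$, with $\int k_1=1$ and $|\chi|\le1=\chi(0)$. The function $f_1=|\cdot|*k_1$ satisfies

$$f_1(x)-|x|=2\int_{|x|}^\infty(u-|x|)k_1(u)\,du\to0\qquad(|x|\to\infty).$$

Thus $f-f_1$ is bounded and has bandwidth $1$, so all its derivatives are bounded. For $\eta>0$, the function $g(x)=\chi(\eta x)(f-f_1)(x)$ is therefore Schwartz, with bandwidth $1+\eta$. The kernel $k_2=k_1+g''/2$ satisfies $|\cdot|*k_2=f_1+g$, and

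$$f_1(x)+g(x)-|x|=\chi(\eta x)\big(f(x)-|x|\big)+\big(1-\chi(\eta x)\big)\big(f_1(x)-|x|\big).$$

The last term tends to zero uniformly as $\eta\to0$. Passing to $k_0(u)=k_2(u/(1+\eta))/(1+\eta)$ restores bandwidth $1$ and multiplies the error by $1+\eta$. Take $\eta$ small.

(b) Let $\mathcal S_0$ be the space of real Schwartz functions with Fourier transform compactly supported in $\{|\omega|>1\}$. If (b) fails, the functional $\nu\mapsto\int|u|\nu$ has norm at most $(1-\varepsilon)\beta$ on $\mathcal S_0\subset L^1$. By the Hahn–Banach theorem, it is represented by a function $g$ with $\|g\|_\infty\le(1-\varepsilon)\beta$. Then $|u|-g(u)$ annihilates $\mathcal S_0$, so it has bandwidth $1$. This contradicts (4). ∎

## B Appendix: Moment Estimator Theory

### B.1 An integral formula for $F$

Let $\sigma(s)=\operatorname{sgn}(1-s^2)$, and define

$$Q_t(s)=H+sS+ts(1-s^2)I,\qquad \Phi_t(A)=\int k(s)\sigma(s)\|Q_t(s)\|_*\,ds.$$

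Since $k$ is even,

$$\ell(A)=\int k(s)\operatorname{sgn}(s)\operatorname{Tr}Q_\Gamma(s)\,ds.\tag{10}$$

**Lemma 4.** *If $A_+$ and $A_-$ are positive semidefinite, then $F=\Phi_{1/N}-c_0+\ell-\Phi_\Gamma$ at $A$.*

*Proof.* Write $\operatorname{sig}$ for the number of positive eigenvalues minus the number of negative ones. Consider the symmetric matrix

$$\widetilde{\mathcal D}_t=\begin{pmatrix}0&(A_+/t)^{1/2}&(A_-/t)^{1/2}\\ (A_+/t)^{1/2}&I&0\\ (A_-/t)^{1/2}&0&-I\end{pmatrix}.$$

For $s\ne\pm1$, eliminating the last two blocks of either $sI-\mathcal D_t$ or $sI-\widetilde{\mathcal D}_t$ gives the Schur complement

$$sI-\frac{A_+}{t(s-1)}-\frac{A_-}{t(s+1)}=\frac{Q_t(s)}{t(1-s^2)}.$$

Hence $\mathcal D_t$ and $\widetilde{\mathcal D}_t$ have the same characteristic polynomial. By Sylvester's law of inertia,

$$\sigma(s)\operatorname{sig}Q_t(s)=\operatorname{sig}(sI-\widetilde{\mathcal D}_t)-n\operatorname{sgn}(s-1)-n\operatorname{sgn}(s+1).$$

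For fixed $s$, the map $t\mapsto\|Q_t(s)\|_*$ is piecewise linear, with derivative $s(1-s^2)\operatorname{sig}Q_t(s)$. Multiply the last display by $s(1-s^2)k(s)$ and integrate in $s$ and $t$. Fubini's theorem and the evenness of $G$ give

$$\Phi_\Gamma-\Phi_{1/N}=\int_{1/N}^\Gamma\big(\operatorname{Tr}G(\mathcal D_t)-2nG(1)\big)\,dt.\qquad∎$$

### B.2 Proof of Lemma 1

Here $A=\mathbb EZ$, so $\operatorname{Tr}A_\pm\le1$. The matrix $R_s=H+sS=(1+s)A_+-(1-s)A_-$ therefore satisfies $\|R_s\|_*\le2(1+|s|)$.

**The upper endpoint.** Put $c=\Gamma s(1-s^2)$. The integrands of $\Phi_\Gamma$ and (10) differ by

$$k(s)\sigma(s)\big[\|R_s+cI\|_*-\operatorname{sgn}(c)\operatorname{Tr}(R_s+cI)\big].$$

The bracket lies in $[0,2\|R_s\|_*]$ and vanishes when $|c|\ge\|R_s\|_*$. It can be nonzero only if $|s|\,\big|1-|s|\big|\le2/\Gamma$, which puts $s$ within $4/\Gamma$ of $\{0,1,-1\}$. Since $|k(s)|(1+|s|)\le CT$,

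$$|\Phi_\Gamma-\ell|\le CT/\Gamma=CT^{-3}.\tag{11}$$

**Removing the cubic term.** Define

$$\Psi(s,c)=\|R_s+cI\|_*-(N'-N)|c|,\qquad u(s)=\Psi(s,s/N).$$

Then $\Phi_{1/N}-c_0=\int k(s)\sigma(s)\Psi\big(s,s(1-s^2)/N\big)\,ds$.

For $s,c>0$, the matrix $R_s+cI$ is positive definite on the last $N'$ coordinates, by (2). Its signature thus lies between $N'-N$ and $N'+N$, and $0\le\partial_c\Psi\le2N$. The case $s,c<0$ is symmetric. So for $|s|<1$,

$$\big|\Psi\big(s,s(1-s^2)/N\big)-u(s)\big|\le2|s|^3.$$

For $|s|>1$, the bound $|\Psi(s,c)|\le\|R_s\|_*+2N|c|$ shows that each of the two terms is at most $6|s|^3$ in absolute value. Consequently

$$\Big|\Phi_{1/N}-c_0-\int k(s)u(s)\,ds\Big|\le12\int|s|^3|k(s)|\,ds\le CT^{-3}.\tag{12}$$

**Reduction to scalars.** Let $W=S+I/N$, so that $u(s)=\|H+sW\|_*-(N'-N)|s|/N$. This function is convex on each closed half-line.

Let $\Pi$ be the projection onto $\ker H$. Since $\operatorname{rank}H\le2N$, we have $\operatorname{Tr}(\Pi W)\ge(N'-N)/N$. Testing the nuclear norm against the contraction $\operatorname{sgn}(H)+\operatorname{sgn}(s)\Pi$ gives

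$$u(s)\ge u(0)+s\operatorname{Tr}\big(\operatorname{sgn}(H)W\big).$$

So $u$ has a supporting line at zero and is convex on all of $\mathbb R$.

For large $|s|$, the matrix $H+sW$ is definite. As $\operatorname{Tr}H=0$, this gives $u(s)=|s|(\operatorname{Tr}S+2)$. Hence $\mu=u''/2$ is a compactly supported positive measure of mass $\operatorname{Tr}S+2\le4$.

The function $u(s)-\int|s-x|\,\mu(dx)$ is affine. It equals $\int x\,d\mu$ for large positive $s$ and $-\int x\,d\mu$ for large negative $s$, so it vanishes identically. Rescaling Lemma 3(a) now yields

$$\Big|\int k(s)u(s)\,ds-u(0)\Big|\le\int\big|(|\cdot|*k)(x)-|x|\big|\,\mu(dx)\le\frac{4(\beta+\varepsilon)}T.\tag{13}$$

Since $u(0)=\|H\|_*$, Lemma 4 and (11)–(13) prove the claim. ∎

### B.3 A bound for matrix exponentials

The next lemma fixes the exponent in Lemma 2. It is a matrix counterpart of Cramér's classical bound on Hermite polynomials.

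**Lemma 5.** *Let $t>0$, $\theta\in\mathbb R$ and $\tau=|\theta|/\sqrt{tM}$. Let $U(A)$ be the $(0,0)$ block of $e^{i\theta\mathcal D_t(A)}$. For admissible $Z_1,\dots,Z_K$ and $\bar A=M^{-1}\sum_mZ_m$,*

$$\|U^\sharp(Z_1,\dots,Z_K)-U(\bar A)\|\le\tau\,e^{\tau^2/8+2\tau}.$$

*Proof.* By complex conjugation we may assume $\theta>0$. Let $V_m$ be the $n\times2$ matrix with columns $v_{m,+}$ and $v_{m,-}$. It maps $(a,b)$ to $((a+b)X_m,(a-b)Y_m)/\sqrt2$, so $\|V_m\|\le1$.

**A differential equation.** Fix a unit vector $y\in\mathbb C^n$. For $w\in\mathbb C^K$ and $0\le x\le\tau$, put

$$(\psi,\xi_+,\xi_-)=\exp\Big(ix\sqrt{tM}\,\mathcal D_t\big(M^{-1}\textstyle\sum_mw_mZ_m\big)\Big)(y,0,0),\qquad
\phi_m=\frac{(v_{m,+}^\top\xi_+,\ v_{m,-}^\top\xi_-)}{\sqrt{tM}}.$$

Let $\Omega=\sqrt{tM}\operatorname{diag}(1,-1)$. Differentiating in $x$ gives

$$\psi'=i\sum_mw_mV_m\phi_m,\qquad \phi_m'=i\Omega\phi_m+iV_m^\top\psi.\tag{14}$$

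At $w=(1,\dots,1)$ this flow is unitary, and $\psi(\tau)=U(\bar A)y$.

For $J\subseteq\{1,\dots,K\}$, define a functional on entire functions of $w$ by

$$\mathcal T_Jf=\prod_{m\in J}(-\partial_{w_m})\prod_{m\notin J}(1+\partial_{w_m})f\,\Big|_{w=0}.$$

For $m\notin J$, the product rule gives

$$\mathcal T_J(w_mf)=(\mathcal T_J+\mathcal T_{J\cup m})f=-\mathcal T_{J\cup m}(w_mf).$$

Set $\psi_J=\mathcal T_J\psi$, and set $\phi_{J,m}=(\mathcal T_J+\mathcal T_{J\cup m})\phi_m$ for $m\notin J$. Applying these functionals to (14), we obtain

$$\begin{aligned}\psi_J'&=i\sum_{m\notin J}V_m\phi_{J,m}-i\sum_{m\in J}V_m\phi_{J\setminus m,\,m},\\ \phi_{J,m}'&=i\Omega\phi_{J,m}+iV_m^\top(\psi_J+\psi_{J\cup m}).\end{aligned}\tag{15}$$

Initially $\psi_\emptyset=y$ and every other variable is zero. By (6), $\psi_\emptyset(\tau)=U^\sharp y$.

**An energy estimate.** Define $a_p,b_p\ge0$ by

$$a_p^2=\sum_{|J|=p}\|\psi_J\|^2,\qquad b_p^2=\sum_{|J|=p}\sum_{m\notin J}\|\phi_{J,m}\|^2,$$

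with empty sums equal to zero. When we differentiate $a_p^2+b_p^2$, the terms containing $\Omega$ vanish, and the terms pairing $\psi_J$ with $\phi_{J,m}$ cancel. A set of size $p+1$ can be written as $J\cup m$ in exactly $p+1$ ways. So Cauchy–Schwarz bounds the remaining terms:

$$(a_p^2+b_p^2)'\le2\sqrt{p+1}\,b_pa_{p+1}+2\sqrt p\,b_{p-1}a_p.\tag{16}$$

Put

$$r=\frac{1+\tau-x}{1+x},\qquad q=(1+x)(1+\tau-x),\qquad \mathcal E=\sum_{p\ge0}r^p(a_p^2+b_p^2).$$

Then $-r'/r=(2+\tau)/q$ and $r^{1/2}+r^{-1/2}=(2+\tau)/\sqrt q$. Also

$$2(r^p+r^{p+1})b_pa_{p+1}\le(r^{1/2}+r^{-1/2})\big(r^pb_p^2+r^{p+1}a_{p+1}^2\big).$$

Combining these facts with (16), and using $\sqrt v-v\le1/4$ at $v=(p+1)/q$, we find

$$\mathcal E'\le(2+\tau)\sum_p\Big(\sqrt{\frac{p+1}q}-\frac pq\Big)r^p(a_p^2+b_p^2)\le\Big(\frac{2+\tau}4-\frac{r'}r\Big)\mathcal E.$$

Since $r(0)\mathcal E(0)=1+\tau$, it follows that $r\mathcal E\le(1+\tau)e^{\tau(2+\tau)/4}$ on $[0,\tau]$. Now $r\mathcal E\ge r^2a_1^2$ and $r\ge1/(1+\tau)$, so

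$$a_1\le(1+\tau)^{3/2}e^{\tau(2+\tau)/8}\le e^{\tau^2/8+2\tau}.$$

**Comparison with the plug-in value.** For $J=\emptyset$, system (15) is the unitary system (14) at $w=(1,\dots,1)$, with the additional forcing term $(iV_m^\top\psi_{\{m\}})_m$. The forcing has norm at most $a_1$. Duhamel's formula gives $\|U^\sharp y-U(\bar A)y\|\le\int_0^\tau a_1\,dx$, which proves the lemma. ∎

### B.4 Proof of Lemma 2

Let $\partial_ZF$ be the derivative of $F$ in the direction $Z=(v_+v_+^\top,v_-v_-^\top)$. By (6), the difference to be bounded is $M^{-1}(\partial_ZF)^\sharp(Z_1,\dots,Z_K)$.

We first bound the plug-in value $\partial_ZF(\bar A)$. For $\eta\ge0$, Lemma 4 applies at $\bar A+\eta Z$. Moving there from $\bar A$ changes $Q_t(s)$ by at most $2\eta(1+|s|)$ in nuclear norm. Each of $\Phi_{1/N}$, $\Phi_\Gamma$ and $\ell$ therefore changes by at most $C\eta$. Hence

$$|\partial_ZF(\bar A)|\le C.\tag{17}$$

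Next, differentiating the trace gives

$$\partial_Z\operatorname{Tr}G(\mathcal D_t)=\frac1t\sum_\pm v_\pm^\top[G'(\mathcal D_t)]_{\pm,0}\,v_\pm.$$

Factor $G'(x)=(x\mp1)G_\pm(x)$, where $G_\pm(x)=2x(x\pm1)k(x)$. Block row $\pm$ of $\mathcal D_t\mp I$ is $(I,0,0)$, so

$$[G'(\mathcal D_t)]_{\pm,0}=[G_\pm(\mathcal D_t)]_{0,0}.$$

We have $G_\pm(x)=2\big(T^{-1}(Tx)^2\pm Tx\big)k_0(Tx)$ with $T\ge1$. Fourier inversion thus gives $G_\pm(x)=\int_{-T}^Te^{i\theta x}g_\pm(\theta)\,d\theta$ with $\|g_\pm\|_1\le C$. Both sides are entire, so this identity also holds for matrix arguments. We arrive at

$$\partial_ZF(A)=\partial_Z\ell-\sum_\pm\int_{1/N}^\Gamma\int_{-T}^Tg_\pm(\theta)\,v_\pm^\top\big[e^{i\theta\mathcal D_t(A)}\big]_{0,0}v_\pm\,d\theta\,\frac{dt}t,$$

where $\partial_Z\ell$ does not depend on $A$.

Apply Lemma 5 under the integrals, using $\|v_\pm\|\le1$ and $|\theta|\le T$. Then substitute $\tau=T/\sqrt{tM}$, which equals $2\sqrt L$ at $t=1/N$ and satisfies $dt/t=-2\,d\tau/\tau$. This gives

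$$\big|(\partial_ZF)^\sharp-\partial_ZF(\bar A)\big|\le C\int_0^{2\sqrt L}e^{\tau^2/8+2\tau}\,d\tau\le Ce^{L/2+4\sqrt L}.$$

Together with (17), this proves the lemma. ∎

### B.5 Proof of Theorem 1

If $T<1$, then $N/(ML)>4$, and the bound follows from $0\le d\le2$. Suppose $T\ge1$, and let $b$ be the right side of Lemma 2.

Write $F(A)=\sum_pF_p(A,\dots,A)$, with $F_p$ symmetric and $p$-linear. Then

$$F^\sharp(Z_1,\dots,Z_K)=\sum_pM^{-p}\sum_{\substack{m_1,\dots,m_p\le K\\ \text{distinct}}}F_p(Z_{m_1},\dots,Z_{m_p}).$$

For the analysis only, extend the sample to an infinite i.i.d. sequence, and let $K$ be an independent Poisson variable of mean $M$. Its $p$th factorial moment is $M^p$, so

$$\mathbb EF^\sharp(Z_1,\dots,Z_K)=F(\mathbb EZ).$$

The interchange of sum and expectation is valid because $F$ is entire and $Z$ is bounded. By Lemma 2,

$$\big|\mathbb EF^\sharp(Z_1,\dots,Z_M)-F(\mathbb EZ)\big|\le b\,\mathbb E|K-M|\le b\sqrt M.$$

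The first term of (7) is unbiased for $\operatorname{Tr}S$. Lemma 1 therefore gives

$$|\mathbb E\tilde d-d|\le4(\beta+\varepsilon)/T+CT^{-3}+b\sqrt M.$$

The function $F^\sharp$ is symmetric in the observations, so replacing one of them changes $\tilde d$ by at most $2b+2/M$. By McDiarmid's inequality, with probability at least $1-\delta$,

$$|\tilde d-\mathbb E\tilde d|\le(2b+2/M)\sqrt{M\log(2/\delta)/2}.$$

Add the two bounds and substitute the values of $T$ and $b$. ∎

## C Appendix: Proof of Theorem 2

### C.1 Upper bounds

Take $L=\Lambda-10\sqrt\Lambda$ in Theorem 1. The first term is $(2\beta+2\varepsilon+o(1))\sqrt{N/(M\Lambda)}$. The second is of smaller order because $M\Lambda/N\to\infty$. Since $\log(2/\delta)\le\frac32Ne^{-\Lambda}$, the third is at most $Ce^{-\sqrt\Lambda}\sqrt{N/M}$, which is also of smaller order. As $\varepsilon$ is arbitrary, the upper bound in (8) follows.

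For (9), use $L=\log N-10\sqrt{\log N}$. For this single estimator Theorem 1 holds at every confidence level, and integrating its tail bound gives the claim.

### C.2 Two priors that are hard to distinguish

By padding with zeros, we may assume $N'=N$. An input is a triple $(l,s,\xi)$ with $l\le N$ and $s,\xi\in\{\pm1\}$. The networks are fixed by

$$X=\xi e_l,\qquad Y=s\xi e_l,$$

where $e_l$ is a coordinate vector. Given nonnegative weights $\mu_{l,\pm}$, draw $(l,s)$ with probability proportional to $\mu_{l,s}$, and draw $\xi$ uniformly and independently. Then (1) holds, and

$$d=2-2\,\frac{\sum_l|\mu_{l,+}-\mu_{l,-}|}{\sum_l(\mu_{l,+}+\mu_{l,-})}.\tag{18}$$

Let $\nu$ be as in Lemma 3(b). It has integral zero, so its positive part $\nu_1$ and its negative part $\nu_0$ are probability densities. Put $m_j=\int|u|\nu_j(u)\,du$ and $\Delta=m_1-m_0\ge2(1-\varepsilon)\beta$. Set

$$\tau=2\sqrt{(1+\varepsilon)\Lambda},\qquad \lambda=(1+\varepsilon)\frac MN,\qquad \lambda_\pm(u)=\frac12\Big(\sqrt\lambda\pm\frac u\tau\Big)^2.$$

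The hypotheses imply that $N$, $M$, $\tau$ and $\lambda\tau^2$ all tend to infinity.

Under prior $j\in\{0,1\}$, the $N$ pairs of weights are independent, and each is generated as follows.

- With probability $1-\tau^{-4}$, draw $u\sim\nu_j$ and set $\mu_\pm=\lambda_\pm(u)$.
- With probability $\tau^{-4}$, draw $u$ with density $\frac32(1+|u|)^{-4}$ and set $\mu_\pm=\lambda_\pm(u)+\tau^2/32$.

Given the weights, draw independent Poisson counts with means $\mu_{l,\pm}$. Let $P_j$ be the marginal mass function of one pair of counts. Let $P_*$ be its mass function conditional on the second alternative, which is common to both priors.

We claim that, pointwise,

$$|P_1-P_0|\le\zeta P_1,\qquad \zeta=C\tau^4e^{-\tau^2/8}.\tag{19}$$

To see this, write $\nu=\operatorname{Re}\varphi$ on $\mathbb R$, where $\varphi(z)=\int e^{i\omega z}g(\omega)\,d\omega$ and $g$ is smooth with compact support in $(1,\infty)$. Integration by parts gives

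$$|\varphi(u+iy)|\le Ce^{-y}(1+|u|)^{-4}\qquad(y\ge0).$$

For fixed counts $(a_+,a_-)$, the function

$$p(z)=\prod_\pm e^{-\lambda_\pm(z)}\frac{\lambda_\pm(z)^{a_\pm}}{a_\pm!}$$

is entire and bounded on horizontal strips. We have

$$(P_1-P_0)(a_+,a_-)=(1-\tau^{-4})\operatorname{Re}\int_{\mathbb R}p(u)\varphi(u)\,du.$$

Shift the contour to $z=u+i\tau^2/4$. On this line,

$$|\lambda_\pm(z)|=\lambda_\pm(u)+\tau^2/32,\qquad \operatorname{Re}\lambda_\pm(z)=\lambda_\pm(u)-\tau^2/32.$$

So $|p(z)|$ is $e^{\tau^2/8}$ times the probability of $(a_+,a_-)$ under Poisson means $\lambda_\pm(u)+\tau^2/32$. The bound on $\varphi$ now gives $|P_1-P_0|\le Ce^{-\tau^2/8}P_*$. Since $P_*\le\tau^4P_1$, this proves (19). In particular,

$$\zeta\to0,\qquad N\zeta^2\le C\tau^8e^{-\varepsilon\Lambda}\log(1/\delta)=o\big(\log(1/\delta)\big).\tag{20}$$

### C.3 Lower bounds

**Running an estimator on the counts.** List the counted events in random order and attach independent signs $\xi$. Let $\mathcal G$ be the event that there are at least $M$ events. On $\mathcal G$, apply an arbitrary estimator to the first $M$ and call its normalized output $\check d$. Off $\mathcal G$, put $\check d=0$.

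Conditional on the weights and on $\mathcal G$, these $M$ inputs are i.i.d. from the model in C.2. The weights always sum to at least $N\lambda=(1+\varepsilon)M$, so $\mathcal G$ has probability tending to one under either prior.

**A change of measure.** Let $\mathbb P_j$ be the joint law of all variables under prior $j$. Define $\mathbb Q$ by

$$\frac{d\mathbb Q}{d\mathbb P_1}=\prod_{l=1}^N\frac{P_0(a_{l,+},a_{l,-})}{P_1(a_{l,+},a_{l,-})},$$

where $a_{l,\pm}$ are the counts. The counts and $\check d$ have the same joint law under $\mathbb Q$ as under $\mathbb P_0$. By (19),

$$\mathbb E_{\mathbb P_1}\Big(\frac{d\mathbb Q}{d\mathbb P_1}\Big)^2\le(1+\zeta^2)^N\le e^{N\zeta^2}.\tag{21}$$

Under $\mathbb Q$ the $N$ coordinates remain i.i.d. The law of each has density in $[1-\zeta,1+\zeta]$ relative to its law under $\mathbb P_1$.

**Separation of the distances.** In both alternatives of the prior, $|\mu_+-\mu_-|=2\sqrt\lambda\,|u|/\tau$. Under each of $\mathbb P_0$, $\mathbb P_1$ and $\mathbb Q$, the variable $u$ has second moment at most $C$. Under each of them, the nonnegative variable $\mu_++\mu_--\lambda$ has mean at most $C\tau^{-2}=o(\lambda)$. Put

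$$\alpha=\frac4{\tau\sqrt\lambda}=\frac2{1+\varepsilon}\sqrt{\frac N{M\Lambda}}.$$

Apply Chebyshev's inequality to the numerator of (18) and Markov's inequality to the excess of its denominator over $N\lambda$. This gives, in probability,

$$\frac{2-d}\alpha\to m_0\ \text{ under }\mathbb P_0,\qquad \frac{2-d}\alpha\to m_1\ \text{ under }\mathbb P_1\text{ and under }\mathbb Q.\tag{22}$$

**The bound in probability.** Let $r=(1-\varepsilon)\alpha\Delta/2$. Suppose that, along a subsequence, the estimator has error at most $r$ with probability at least $1-\delta$ in every model.

By (22), the event

$$\mathcal G\cap\big\{(2-\check d)/\alpha\le(m_0+m_1)/2\big\}$$

has probability at least $3/4-o(1)$ under $\mathbb P_0$, and hence also under $\mathbb Q$. Applying (22) under $\mathbb Q$, the failure event $\mathcal F=\mathcal G\cap\{|\check d-d|>r\}$ satisfies $\mathbb Q(\mathcal F)\ge3/4-o(1)$. On the other hand, $\mathbb P_1(\mathcal F)\le\delta$. Cauchy–Schwarz, (20) and (21) give

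$$\tfrac9{16}-o(1)\le\mathbb Q(\mathcal F)^2\le\delta e^{N\zeta^2}=\delta^{1-o(1)}\le\tfrac14+o(1),$$

a contradiction. So eventually

$$\frac{R_\delta}{B^2}\ge r\ge2\beta\,\frac{(1-\varepsilon)^2}{1+\varepsilon}\sqrt{\frac N{M\Lambda}}.$$

Letting $\varepsilon\to0$ proves (8).

**The bound in expectation.** Use the same construction with $\delta=1/4$, so that $\Lambda\sim\log N$. By (20) and (21), the total variation distance between $\mathbb Q$ and $\mathbb P_1$ tends to zero.

Let $\mathcal R$ be the estimator's worst-case mean absolute error for $d$, and put

$$f_j=\min\big\{\Delta,\ |(2-\check d)/\alpha-m_j|\big\}.$$

Then $f_0+f_1\ge\Delta$, and (22) gives $\mathbb E_{\mathbb P_j}f_j\le\mathcal R/\alpha+o(1)$. Also $\mathbb E_{\mathbb P_0}f_0=\mathbb E_{\mathbb Q}f_0=\mathbb E_{\mathbb P_1}f_0+o(1)$. Hence $\Delta\le2\mathcal R/\alpha+o(1)$. Letting $\varepsilon\to0$ proves the lower bound in (9) for $p=1$, and Jensen's inequality extends it to all $p\ge1$. ∎

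## D Appendix: Computing the Estimator

Split $\mathcal D_t(A)=\mathcal D^0+\mathcal D_t^1(A)$ into its constant and linear parts. Give each observation an independent uniform time in $[0,1]$. Starting from $\Xi(0)=I$, solve $\Xi'=i\theta\mathcal D^0\Xi$ between these times. At the time of observation $m$, multiply on the left by $I+i\theta\mathcal D^1_t(Z_m)/M$.

By the Dyson expansion, the coefficient of $\prod_{m\in J}w_m$ in the matrix exponential is the average of the corresponding time-ordered product. So the mean of $\Xi(1)$ over the random times is $(e^{i\theta\mathcal D_t})^\sharp$.

The function $G(x)$ is a combination, with coefficients $T^{-1}$ and $T^{-3}$, of two fixed Schwartz functions of bandwidth $1$ evaluated at $Tx$. Hence $G(x)=\int_{-T}^Te^{i\theta x}g(\theta)\,d\theta$ with $\|g\|_1\le C$. Draw $t$ uniformly from $[1/N,\Gamma]$ and $\theta$ with density proportional to $|g|$. Then $\operatorname{Tr}\Xi(1)$, multiplied by a known weight of modulus at most $C\Gamma$, is unbiased given the data for $\int_{1/N}^\Gamma(\operatorname{Tr}G(\mathcal D_t))^\sharp\,dt$. Given $t$ and $\theta$, one draw costs $O(Mn^2)$ arithmetic operations.

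It remains to bound the second moment. Suppose first that observations arrive as a Poisson process of rate $M$. With $A=\mathbb EZ$, the matrix $\mathcal D_t(A)$ is symmetric for the quadratic form

$$\mathcal N(\psi,\xi_+,\xi_-)=\|\psi\|^2+\frac1t\sum_\pm\xi_\pm^*A_\pm\xi_\pm.$$

Along a column of $\Xi$, only the squared jumps therefore contribute to the derivative of $\mathbb E\mathcal N$. Using $\|V_m\|\le1$,

$$(\mathbb E\mathcal N)'\le\frac{\theta^2}{Mt}\,\mathbb E\mathcal N\le4L\,\mathbb E\mathcal N,\qquad \mathcal N\le N\ \text{ at time }0.$$

Thus $\mathbb E\|\psi\|^2\le Ne^{4L}$. Since $\|\xi_\pm\|\le1+T\int_0^1\|\psi\|$, we obtain $\mathbb E|\operatorname{Tr}\Xi(1)|^2\le Cn^2T^2Ne^{4L}$. Conditioning on exactly $M$ arrivals multiplies this bound by at most $C\sqrt M$.

For $L\le\log N$, a number of draws polynomial in $n$, $M$ and $1/\eta$ therefore approximates $\tilde d$ with root mean squared error at most $\eta$, averaged over the data and the draws. The remaining terms of (5) involve only an empirical trace and scalar integrals that do not depend on the data.
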